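\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{How far convexity can be weakened\\
in the fractional calculus of variations\\
with Caputo derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex Lagrangian depending on left and right Caputo derivatives $u$ and $v$, every solution of the Euler--Lagrange equation is a minimizer, and this remains true after a convex term is added. We ask which nonconvex Lagrangians share this property. For derivatives of equal order, it suffices that the Lagrangian be convex modulo each of two quadratic forms of an explicit type, one for each endpoint. For Lagrangians $L(u,v)$ of at most quadratic growth this condition is also necessary, and examples show that necessity fails for every larger growth exponent. For distinct orders $\alpha,\beta$ we consider $C^2$ Lagrangians $L(u,v)$ with sublinear Hessian. The property on all intervals and for all boundary values forces $L-kuv$ to be convex for some $k$. We find exactly the pairs $(\alpha,\beta)$ for which it is equivalent to this condition with $k(1-\alpha-\beta)\ge0$.
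\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 49K05, 26A33, 30H10.

\section{Introduction}

Derivatives of non-integer order entered the calculus of variations through Riewe's description of dissipative systems \cite{Riewe}. They come in pairs, a left one and a right one, and a Lagrangian may contain both \cite{Agrawal}. Almeida and Torres \cite{AT} studied the functional
\begin{equation}\label{J}
J(y)=\int_a^b L\bigl(x,y(x),{}_a^CD_x^\alpha y(x),{}_x^CD_b^\beta y(x)\bigr)\,dx,\qquad 0<\alpha,\beta<1 .
\end{equation}
They proved that the Euler--Lagrange equation is sufficient for a minimum when $L(x,y,u,v)$ is convex in $(y,u,v)$. They handled isoperimetric problems by adding a convex term $\lambda g$ to $L$.

Joint convexity is also the hypothesis in \cite{MT,APT}. Other routes to minimality are Leitmann's method \cite{ATL}, conditions of Jacobi type \cite{PPM} and, for nonlocal double integrals, calibrations \cite{CEF}. Necessary conditions of Legendre and Weierstrass type for a single one-sided derivative are given in \cite{BF,YYM}, and lower semicontinuity for the Riesz fractional gradient is characterized in \cite{KS}. We know of no converse to the sufficiency theorem of \cite{AT}. The closest work is Dacorogna's study \cite{Dac} of when a classical integral $\int L(x,y,y')\,dx$ is convex.

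We say that $L$ has property (S) if the sufficiency theorem holds for $L$ plus any convex term. Our main result concerns $\alpha=\beta$. Call a form $c_1u^2+2c_2uv+c_3v^2$ \emph{harmonic} if $c_1+2c_2\cos\pi\alpha+c_3=0$, and consider the condition
\begin{itemize}
\item[(H)] there are harmonic forms $H_a,H_b$ with $H_a(0,1)\le0$ and $H_b(1,0)\le0$ such that $L-H_a$ and $L-H_b$ are convex.
\end{itemize}
We prove that (H) implies (S) for every Lagrangian, and that (S) implies (H) for $C^1$ Lagrangians $L(u,v)$ of at most quadratic growth. For each $p>2$ we construct an $L(u,v)$ of growth $p$ that satisfies (S) but not (H). As an illustration, for $\alpha=\beta=1/3$ the Lagrangian $u^2-2\kappa uv+v^2$ has (S) exactly when $\kappa\le5/4$, while it is convex only for $|\kappa|\le1$.

For $\alpha\ne\beta$ we study $C^2$ Lagrangians $L(u,v)$ with sublinear Hessian, and we require (S) on all intervals and for all boundary values. We obtain an exact criterion when $(2\alpha-1)(2\beta-1)\ge0$ or $\alpha+\beta=1$. For every other pair we show that this criterion is sufficient but not necessary. For those pairs we prove a weaker necessary condition and do not obtain a characterization.

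Several of our tools are known. The identity \eqref{uv}, which gives the easy cases of sufficiency, is used for equal orders by Ervin and Roop \cite{ER}. The holomorphic function \eqref{F} comes from the theory of the generalized Abel equation \cite[\S30]{SKM}. The freedom to prescribe fractional derivatives approximately is in the spirit of Bucur's density theorem \cite{Bucur}, and our proof of it uses a quenching function of Carleman's type. The endpoint signs in (H) are analogous to quasiconvexity at the boundary \cite{BM}.

Section~\ref{sec2} fixes the notation and defines (S) precisely. Section~\ref{sec3} contains the new results: the sufficient condition, its converse, the examples of faster growth, and the case of distinct orders.

\section{Preliminaries}\label{sec2}

\subsection{Facts from fractional calculus}

Let ${}_aI_x^\gamma$ and ${}_xI_b^\gamma$ be the Riemann--Liouville integrals. For $y$ absolutely continuous on $[a,b]$, extend $y'$ by zero and put
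$$
u_y(x)=\int_{-\infty}^x\frac{(x-t)^{-\alpha}}{\Gamma(1-\alpha)}y'(t)\,dt,\qquad
v_y(x)=-\int_x^{\infty}\frac{(t-x)^{-\beta}}{\Gamma(1-\beta)}y'(t)\,dt .
$$
On $[a,b]$ these are the Caputo derivatives in \eqref{J}. Moreover, $u_y=0$ on $(-\infty,a)$ and $v_y=0$ on $(b,\infty)$. As in \cite{AT}, we work in the space $E$ of those $y$ for which $u_y$ and $v_y$ are (almost everywhere equal to) continuous functions on $[a,b]$. It contains $C^1[a,b]$. A \emph{variation} is an $\eta\in E$ with $\eta(a)=\eta(b)=0$, extended by zero.

We use the semigroup law for fractional integrals and the boundedness of ${}_aI_x^\alpha:L^\infty\to C^{0,\alpha}$ (see \cite{SKM}). If $r\in C^1[a,b]$ and $r(a)=0$, then $y={}_aI_x^\alpha r$ is $C^1$ and $u_y=r$. The reflection $x\mapsto a+b-x$ exchanges $(u,\alpha)$ with $(v,\beta)$. We write $\hat\eta(\xi)=\int e^{-i\xi x}\eta(x)\,dx$, and powers take their principal values.

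\begin{lemma}\label{basic}
If $y\in E$, then $u_y$ and $v_y$ are bounded on $\R$. If $\eta$ is a variation, then $u_\eta,v_\eta\in L^1(\R)\cap L^2(\R)$, with transforms $(i\xi)^\alpha\hat\eta$ and $(-i\xi)^\beta\hat\eta$, and
\begin{equation}\label{uv}
\int_a^b u_\eta v_\eta\,dx=\frac1{2\pi}\cos\frac{\pi(\alpha+\beta)}2\int_\R|\xi|^{\alpha+\beta}|\hat\eta|^2\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
For $t<b<x$, a beta integral gives
$$
(x-t)^{-\alpha}=\int_t^bP(x,s)(s-t)^{-\alpha}ds,\qquad
P(x,s)=\frac{\sin\pi\alpha}{\pi}\,\frac{(x-b)^{1-\alpha}(b-s)^{\alpha-1}}{x-s},
$$
and $\int_{-\infty}^bP(x,s)\,ds=1$. Hence $u_y(x)=\int_a^bP(x,s)u_y(s)\,ds$ is bounded for $x>b$.

Since $\int\eta'=0$, we have $u_\eta=O(|x|^{-1-\alpha})$ at infinity. For $\re s>0$, the Laplace transform of $u_\eta$ is $s^\alpha$ times that of $\eta$, and we let $s\to i\xi$. This step uses only that $\eta$ is absolutely continuous and vanishes at $a$ and $b$. The statements on $v$ follow by reflection. Finally, $u_\eta v_\eta=0$ outside $[a,b]$, so \eqref{uv} is Plancherel's formula.
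\end{proof}

\subsection{The sufficiency property}

A \emph{Lagrangian} is a continuous function on $[a,b]\times\R^3$ with continuous partial derivatives $\partial_2L,\partial_3L,\partial_4L$. It is \emph{convex} if it is convex in $(y,u,v)$. Its Euler--Lagrange equation is
\begin{equation}\label{EL}
\partial_2L+{}_xD_b^\alpha\,\partial_3L+{}_aD_x^\beta\,\partial_4L=0,
\end{equation}
where the two Riemann--Liouville derivatives are required to be continuous. At a solution, the first variation of $J$ vanishes, by integration by parts.

\begin{theorem}[{\cite[\S3.4]{AT}}]\label{ATthm}
If $L$ is convex, every solution $y_0\in E$ of \eqref{EL} minimizes $J$ among the functions of $E$ with the same boundary values.
\end{theorem}

For a single $L$ this conclusion can hold by accident, for instance because \eqref{EL} has no solution. The hypothesis, however, is stable under the addition of convex terms, and this is how it is applied to isoperimetric problems. We ask the same of any replacement.

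\begin{definition}
$L$ has \emph{property} (S) for the data $(a,b,y_a,y_b)$ if the following holds for every convex Lagrangian $G$. Each solution of the Euler--Lagrange equation of $L+G$ in
$$E(y_a,y_b)=\{y\in E: y(a)=y_a,\ y(b)=y_b\}$$
minimizes the integral of $L+G$ over this set.
\end{definition}

Taking $G=\lambda g$ shows that (S) can replace the convexity of $L$ in the isoperimetric sufficiency theorem of \cite{AT} as well.

\begin{lemma}\label{Sconvex}
Property {\rm(S)} holds if and only if $J$ is convex on $E(y_a,y_b)$.
\end{lemma}

\begin{proof}
A critical point of a convex functional is a minimizer, so convexity implies (S). Conversely, fix $y_0\in E(y_a,y_b)$ and take $G=-y\,\partial_2L-u\,\partial_3L-v\,\partial_4L$, with the partial derivatives evaluated along $y_0$. All three terms in the Euler--Lagrange equation of $L+G$ vanish at $y_0$. Then (S) says that $J$ lies above its tangent at $y_0$.
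\end{proof}

\subsection{Complex notation for equal orders}

Let $\alpha=\beta$ and $\theta=\pi\alpha$. An affine change of $x$, together with a rescaling of $y$, preserves the values of $u$ and $v$. For equal orders we therefore take $[a,b]=[0,1]$. We identify $(u,v)\in\R^2$ with
$$w=u-e^{-i\theta}v\in\C .$$
The harmonic forms are then the functions $H=\im(hw^2)$ with $h\in\C$, and
$$H(1,0)=\im h,\qquad H(0,1)=\im(he^{-2i\theta}).$$

For $y\in E$ and $z\in\C\setminus(-\infty,1]$, put
\begin{equation}\label{F}
F_y(z)=\frac1{\Gamma(1-\alpha)}\int_0^1(z-t)^{-\alpha}y'(t)\,dt .
\end{equation}
Values on the real axis are always taken from above. In the upper half-plane, $z^{-\alpha}$ is the Poisson integral of its boundary values. So $F_y$ is the Poisson integral of $u_y-e^{-i\theta}v_y$, and it is bounded by Lemma~\ref{basic}. It is real on $(1,\infty)$, and its values on $(-\infty,0)$ lie in $e^{-i\theta}\R$.

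The function $z^\alpha F_y$ extends holomorphically to $\Omega=(\C\cup\{\infty\})\setminus[0,1]$. It is real on $\Omega\cap\R$ and equals $(y(1)-y(0))/\Gamma(1-\alpha)$ at infinity. In particular, $F_\eta=O(|z|^{-1-\alpha})$ for a variation $\eta$.

Let $\zeta=\zeta(z)$ be the conformal map of $\Omega$ onto the unit disc given by
$$z=\frac{(1+\zeta)^2}{4\zeta}.$$
The points $x=0,\frac12,1$ go to $\zeta=-1,-i,1$. Let $\mathcal M$ be the algebra of functions of $\zeta$ that are holomorphic near the closed disc and have real Taylor coefficients. Set
$$
F_*=z^{-\alpha}\zeta(1-\zeta^2)^4=256\,z^{2-\alpha}(z-1)^2\zeta^5,\qquad X=F_*\mathcal M .
$$

\begin{lemma}\label{X}
Every $f\in X$ equals $F_\eta$ for some $C^1$ variation $\eta$.
\end{lemma}

\begin{proof}
The function $r=\im(e^{i\theta}f)/\sin\theta$ is $C^1$ on $[0,1]$ and vanishes at $0$. Put $\eta={}_0I_x^\alpha r$, so that $u_\eta=r$ on $[0,1]$. Then $(z-1)^\alpha(F_\eta-f)$ is bounded and continuous on the closed upper half-plane, real on $\R$, and zero at $1$. By reflection and Liouville's theorem it vanishes. Since $z^\alpha f\to0$ at infinity, $\eta(1)=\eta(0)=0$.
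\end{proof}

\section{Main results}\label{sec3}

Sections~\ref{s:suff}--\ref{s:growth} treat equal orders, and Section~\ref{s:distinct} treats distinct orders. For $L=L(u,v)$, we write $D^2L(w)[\nu]$ for the second derivative at the point $w$ in the direction $\nu$.

\subsection{A sufficient condition for equal orders}\label{s:suff}

The two forms in (H) may differ. We join them by a family of harmonic forms whose coefficient is a holomorphic function of the independent variable.

\begin{theorem}\label{suff}
Let $\alpha=\beta$. A Lagrangian $L(x,y,u,v)$ satisfying {\rm(H)} has property {\rm(S)} for all boundary values.
\end{theorem}

\begin{proof}
Write $H_a=\im(h_aw^2)$ and $H_b=\im(h_bw^2)$. We construct a function $h$, holomorphic in the upper half-plane and continuous on its closure, such that $h=O(|z|^\alpha)$ at infinity, $h$ maps $[0,1]$ into the segment $[h_a,h_b]$, and
\begin{equation}\label{signs}
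\im h\le0\ \text{ on }(1,\infty),\qquad \im(he^{-2i\theta})\le0\ \text{ on }(-\infty,0).
\end{equation}

Put $d=h_b-h_a$. If $\im d\ge0$, take $h\equiv h_a$. If $\im(de^{-2i\theta})\le0$, take $h\equiv h_b$. Otherwise $d=|d|e^{i\pi(\delta-1)}$ with $0<\delta<1$. The number $\gamma=2\alpha-\delta\in(-1,2)$ then satisfies $|d|\sin\pi\gamma=\im(de^{-2i\theta})>0$, so $0<\gamma<1$. Take
$$
h(z)=h_a+d\,\frac{\Gamma(2\alpha)}{\Gamma(\gamma)\Gamma(\delta)}\int_0^zt^{\gamma-1}(1-t)^{\delta-1}dt .
$$
This function maps $[0,1]$ onto $[h_a,h_b]$, and $h'=O(|z|^{2\alpha-2})$ gives the growth bound. Also $h'$ is real on $(1,\infty)$, and $h'e^{-2i\theta}$ is real on $(-\infty,0)$. So \eqref{signs} follows from the signs in (H).

Let $\eta$ be a variation. The function $hF_\eta^2$ is bounded and $O(|z|^{-2})$, so its integral over $\R$ vanishes by Cauchy's theorem. Consequently
$$
\int_0^1\im(hF_\eta^2)\,dx=-\int_1^\infty u_\eta^2\,\im h\,dx-\int_{-\infty}^0v_\eta^2\,\im(he^{-2i\theta})\,dx\ge0 .
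$$
Thus the quadratic functional $\int_0^1\im(hF_y^2)\,dx$ is convex on $E(y_a,y_b)$. For each $x\in[0,1]$, the remainder $L-\im(h(x)w^2)$ is a convex combination of $L-H_a$ and $L-H_b$. Hence $J$ is convex, and Lemma~\ref{Sconvex} applies.
\end{proof}

\subsection{The converse}

\begin{theorem}\label{nec}
Let $\alpha=\beta$. Let $L=L(u,v)$ be of class $C^1$ and satisfy
\begin{equation}\label{growth}
|L(w)|\le C_\eps(1+|w|)^{2+\eps}\qquad\text{for every }\eps>0 .
\end{equation}
If $L$ has property {\rm(S)} for one set of data, then it satisfies {\rm(H)}. Hence {\rm(S)} and {\rm(H)} are equivalent for such $L$, whatever the data.
\end{theorem}

The two derivatives of a function cannot be prescribed independently. We first show that, under \eqref{growth}, the second differences of $J$ behave as if they could. Put
$$\Delta(w,\nu)=L(w+\nu)+L(w-\nu)-2L(w).$$

\begin{lemma}\label{decouple}
Under the hypotheses of Theorem~\ref{nec},
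\begin{equation}\label{dec}
\int_0^1\Delta(W,f)\,dx\ge0
\end{equation}
for every bounded measurable $W:[0,1]\to\C$ and every $f\in X$.
\end{lemma}

\begin{proof}
Let $F_0=F_{y_0}$, where $y_0$ is the affine function with the given boundary values. By Lemmas~\ref{Sconvex} and \ref{X}, \eqref{dec} holds for $W\in F_0+X$.

It suffices to prove \eqref{dec} for $W=F_0+F_*P(\zeta,\bar\zeta)$, with $P$ a real polynomial. Indeed, by bounded convergence we may suppose that $W-F_0$ is continuous with compact support in $(0,1)$. Then $(W-F_0)/F_*$, as a function on the lower half-circle, extends by conjugate symmetry to a continuous function on the circle with real Fourier coefficients. Its Fej\'er means converge uniformly.

Fix $P$, of degree at most $N$ with $N\ge1$, and fix $f$. For $\delta\in(0,\frac12)$ and $\eps,r\in(0,1)$, define
$$
K=\frac{1-r\zeta^2}{1+r\zeta^2},\qquad Q=\delta^{\,1-K},\qquad \psi=\frac{1-Q}{\zeta},\qquad m=\delta^{\,\eps NK}.
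$$
Since $Q=1$ at $\zeta=0$, all four functions belong to $\mathcal M$. Below, $C$ is independent of $\delta,\eps,r$.

On the circle, $\re K=(1-r^2)/|1+r\zeta^2|^2>0$, so
\begin{equation}\label{m1}
|m|\le\min\{1,|Q|^{-\eps N}\}.
\end{equation}
The mean of $m$ on the circle is $\delta^{\eps N}$. Since $|m-1|^2\le2-2\re m$ and $dx\le|d\zeta|$, we get
\begin{equation}\label{m2}
\int_0^1|m-1|^2dx\le C(1-\delta^{\eps N}).
\end{equation}

Let $\rho$ be a smooth probability density supported in the unit disc of $\R^2$. For $\tau\in\R^2$, put
$$
W_\tau=F_0+F_*\bigl[P(\zeta,\psi)+(\tau_1+\tau_2\zeta)Q^N\bigr],\qquad
A(x)=\int\Delta(W_\tau,mf)\,\rho(\tau)\,d\tau .
$$
We have $W_\tau\in F_0+X$ and $mf\in X$. Therefore $\int_0^1A\,dx\ge0$.

Let $T_r=\{x\in[0,1]:|Q|>2\delta\}$. For fixed $\delta$, this set shrinks to the point $\frac12$ as $r\to1$, so we may assume $T_r\subset[\frac14,\frac34]$. Outside $T_r$ we have $|\psi-\bar\zeta|=|Q|\le2\delta$. As $\Delta$ is locally Lipschitz,
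$$|A-\Delta(W,f)|\le C(\delta+|m-1|)\qquad\text{outside }T_r .$$

We claim that $|A|\le C(1+C_\eps)$ on $T_r$. Where $|Q|\le1$, all the arguments of $L$ are bounded and this is clear. Consider a point of $T_r$ with $R=|Q|^N>1$. There $|F_*|$ and $|\im\zeta|$ are bounded below. So the real-linear map $\tau\mapsto F_*(\tau_1+\tau_2\zeta)Q^N$ has an inverse of norm at most $C/R$. Let $\tau'$ be the preimage of $mf$. Then $|\tau'|\le C|m|/R$ and $W_\tau\pm mf=W_{\tau\pm\tau'}$, whence
$$
A=\int L(W_\tau)\bigl[\rho(\tau+\tau')+\rho(\tau-\tau')-2\rho(\tau)\bigr]d\tau .
$$
The bracket is at most $C|\tau'|^2$ in modulus. On its support, $|\tau|\le C$ and $|W_\tau|\le CR$. By \eqref{growth} and \eqref{m1}, $|A|\le CC_\eps R^\eps|m|^2\le CC_\eps$, as claimed.

Together with \eqref{m2}, these bounds give
$$
\int_0^1\Delta(W,f)\,dx\ge-C\delta-C(1-\delta^{\eps N})^{1/2}-C(1+C_\eps)|T_r| .
$$
Let $r\to1$, then $\eps\to0$, and then $\delta\to0$.
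\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}]
By reflection it is enough to find $H_b$. We use only \eqref{dec}.

\emph{Step 1: reduction to Hessians.} Since $W$ is arbitrary, \eqref{dec} holds for all translates of $L$, and hence for its mollifications $L_n$. Suppose that a form $H_n$ has been found for each $L_n$. Then
$$2H_n(\nu)\le L_n(\nu)+L_n(-\nu)-2L_n(0),\qquad H_n(i\nu)=-H_n(\nu).$$
So the $H_n$ are bounded, and any limit point serves as $H_b$ for $L$. We may therefore assume that $L$ is smooth.

Given finitely many points $w_j$, put $q(\nu)=\min_jD^2L(w_j)[\nu]$. In \eqref{dec}, let $W(x)$ be a point $w_j$ attaining this minimum at $\nu=f(x)$. Replace $f$ by $tf$, divide by $t^2$, and let $t\to0$. This gives
\begin{equation}\label{qpos}
\int_0^1q(f)\,dx\ge0
\end{equation}
for $f\in X$. By continuity, it also holds on the closure of $X$ in $L^2(0,1)$.

\emph{Step 2: polygons.} We prove that
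\begin{equation}\label{poly}
\sum_{j=1}^n\nu_j^2\in(-\infty,0)\quad\Longrightarrow\quad\sum_{j=1}^nq(\nu_j)\ge0 .
\end{equation}
Put $\ell=-\sum\nu_j^2$. Replacing $\nu_1$ by two copies of $\nu_1/\sqrt2$, we may assume $n\ge2$. After a small perturbation that preserves $\ell$, the $\nu_j^2$ are nonreal and have distinct arguments in $(0,2\pi)$. Order them by increasing argument. Then $\ell,\nu_1^2,\dots,\nu_n^2$ are the consecutive side vectors of a positively oriented convex polygon. Denote its exterior angles by $2\pi\gamma_0,\dots,2\pi\gamma_n$, starting at the vertex $V$ between the sides $\ell$ and $\nu_1^2$. Thus $0<\gamma_j<\frac12$ and $\sum\gamma_j=1$.

For small $\eps>0$, map the upper half-plane conformally onto the polygon, sending $\infty$ to the point of the side $\ell$ at distance $\eps$ from $V$. After an affine change of variable, the preimages of the vertices are $1-\eps=x_0<\dots<x_n=1$. By the Schwarz--Christoffel formula, the derivative of the map is $g^2$, where
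$$
g=c\prod_{j=0}^n(z-x_j)^{-\gamma_j}
=4c\,\zeta\prod_{j=0}^n\bigl(1+(2-4x_j)\zeta+\zeta^2\bigr)^{-\gamma_j}=:S(\zeta),\qquad c>0 .
$$
On $(x_{j-1},x_j)$ the function $g$ is a real multiple of $\nu_j$, and
\begin{equation}\label{sides}
\int_{x_{j-1}}^{x_j}|g|^2dx=|\nu_j|^2,\qquad\int_0^{x_0}|g|^2dx\le\eps .
\end{equation}

Let $\mu=z^{1-\alpha}\zeta=\frac14z^{-\alpha}(1+\zeta)^2$. For $0<r<1$, the function
$$\mu\,S(r\zeta)\Bigl(\frac{1-\zeta^2}{1-r\zeta^2}\Bigr)^4$$
belongs to $X$. The quadratic factors of $S$ have their zeros on the unit circle, and $|1-r\omega|\ge\frac12|1-\omega|$ for $|\omega|=1$. So on $[0,1]$ these functions are dominated by a multiple of $|g|$, and they tend to $\mu g$ in $L^2(0,1)$ as $r\to1$. By \eqref{qpos}, $\int_0^1q(\mu g)\,dx\ge0$. The function $\mu$ is continuous on $[0,1]$ and equals $1$ at $x=1$. Hence, by \eqref{sides}, this integral tends to $\sum q(\nu_j)$ as $\eps\to0$. This proves \eqref{poly}.

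\emph{Step 3: separation.} For $\omega\in\C$, define
$$
\varphi(\omega)=\inf\Bigl\{\sum_jD^2L(w_j)[\nu_j]\ :\ \omega-\sum_j\nu_j^2\in[0,\infty)\Bigr\},
$$
the infimum being over finite families $(w_j,\nu_j)$. This function is subadditive, positively homogeneous and never $+\infty$. Clearly $\varphi(1)\le0$, and $\varphi(-1)\ge0$ by \eqref{poly}. Since $\varphi(-1)\le\varphi(\omega)+\varphi(-1-\omega)$, it is finite everywhere.

By the Hahn--Banach theorem there is a real-linear $\Lambda\le\varphi$. The form $H_b(w)=\frac12\Lambda(w^2)$ is harmonic, and $H_b(1,0)=\frac12\Lambda(1)\le0$. Finally, $L-H_b$ is convex, because $\Lambda(\nu^2)\le D^2L(w)[\nu]$ for all $w$ and $\nu$.
\end{proof}

\begin{example}\label{quad}
Let $L=c_1u^2+2c_2uv+c_3v^2$ and $T=c_1+2c_2\cos\theta+c_3$. The form $H_b$ exists exactly when some nonnegative form has the same value of $T$ and has first coefficient $c_1'\ge c_1$. A nonnegative form satisfies $T\ge c_1'\sin^2\theta$, with equality for $c_1'(u-v\cos\theta)^2$. The same argument applies to $H_a$. Therefore (S) holds if and only if
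\begin{equation}\label{quadcrit}
c_1+2c_2\cos\pi\alpha+c_3\ \ge\ \sin^2(\pi\alpha)\,\max\{c_1,c_3,0\}.
\end{equation}
For $L=u^2-2\kappa uv+v^2$ and $\alpha<\frac12$, this reads
$$\kappa\le\frac{1+\cos^2\pi\alpha}{2\cos\pi\alpha}.$$
A single form $H_a=H_b$ would require $c_1',c_3'\ge1$. That gives $T\ge2-2\cos\theta$, or $\kappa\le1$. So two different forms are needed in (H).
\end{example}

\begin{example}
Property (S) cannot be tested one Hessian at a time. For $\alpha=\frac12$ the harmonic forms are $c_1(u^2-v^2)+kuv$. A convex combination of $H_a$ and $H_b$ has $c_1=0$, so (H) means that $L-kuv$ is convex for some $k$. Take
$$L=\sqrt{(1+u^2)(1+v^2)}.$$
Each Hessian of $L$ has positive diagonal entries, and so satisfies \eqref{quadcrit}. But as $u\to\infty$ along $v=\pm u$, we have $L_{uu}L_{vv}\to0$ and $L_{uv}\to\pm1$. No single $k$ works, and (S) fails for all data.
\end{example}

\subsection{The growth condition is sharp}\label{s:growth}

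Condition \eqref{growth} cannot be replaced by the same bound for one value of $\eps$.

\begin{theorem}\label{sharp}
Let $\alpha=\beta$ and $p>2$. For $M$ large enough, the $C^2$ Lagrangian
$$L=u^2-v^2+\tfrac12|w|^2+M|w-i|^p,\qquad w=u-e^{-i\pi\alpha}v,$$
has property {\rm(S)} for all data, but does not satisfy {\rm(H)}.
\end{theorem}

\begin{proof}
At $w=i$, the Hessian of $L$ is that of $u^2-v^2+\frac12|w|^2$. This form has $c_1=\frac32$ and $T=\sin^2\theta$, so it violates \eqref{quadcrit}. Since (H) passes from $L$ to each of its Hessians, (H) fails.

Let $s=p-2$, $F=F_y$ with $y\in E$, and $f=F_\eta$ with $\eta$ a variation. By Lemma~\ref{basic}, $u_\eta$ and $v_\eta$ have the same norm in $L^2(\R)$. Hence $\int_0^1(u_\eta^2-v_\eta^2)\ge-\int_1^\infty|f|^2$. The second derivative of $|w-i|^p$ in the direction $\nu$ is at least $2|w-i|^s|\nu|^2$. So $J$ is convex on each $E(y_a,y_b)$, provided that
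\begin{equation}\label{ext}
\int_1^\infty|f|^2\le\frac12\int_0^1|f|^2+M\int_0^1|F-i|^s|f|^2
\end{equation}
for all such $F$ and $f$.

We use the Fej\'er--Riesz inequality \cite[Theorem 3.13]{Duren}. If $\Psi$ is the modulus of a function in the Hardy space $H^1$ of the disc, then
$$\int_{-1}^1\Psi\le\frac12\int_{|\zeta|=1}\Psi\,|d\zeta| .$$
It also holds for $\Psi=|O|\prod|g_j|^{s_j}$, where $O$ is outer, the $g_j$ are bounded and holomorphic, and $s_j\ge0$. Indeed, replacing each $g_j$ by its outer factor increases $\Psi$ in the disc and preserves it on the circle. We apply this inequality twice.

First, on $\Omega$ we have $|F|=|\zeta|^\alpha|g_1|$ and $|f|=|\zeta|^{1+\alpha}|g_2|$, with $g_1,g_2$ bounded and holomorphic in the disc. Also $|dz/d\zeta|=|1-\zeta^2|/(4|\zeta|^2)$. Therefore
\begin{equation}\label{FR1}
\int_{\R\setminus[0,1]}|x|^\gamma|F|^t|f|^2\le\int_0^1x^\gamma|F|^t|f|^2
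\qquad(t\ge0,\ 0\le\gamma\le2\alpha).
\end{equation}

Second, let $\omega(z)$ be the harmonic measure of $(-\infty,0)$ in $\C\setminus(-\infty,1]$. This domain is the image of the disc under $\zeta\mapsto1+(1+\zeta)^2/(1-\zeta)^2$, a map with outer derivative. For $\lambda>0$, the function $e^{-\lambda\omega}$ is the modulus of a bounded holomorphic function. Since $F^2+1\ge1$ on $(1,\infty)$, we obtain
\begin{equation}\label{FR2}
\int_1^\infty e^{-\lambda\omega}|f|^2\le\int_0^1|F^2+1|^{s/2}|f|^2+e^{-\lambda}\int_{-\infty}^0|F^2+1|^{s/2}|f|^2 .
\end{equation}

Normalize $\int_0^1|f|^2=1$ and put $\tau=\int_0^1|F-i|^s|f|^2$. Suppose first that $\tau\le1$. Then $\int_0^1(1+|F|)^s|f|^2\le C$, with $C$ depending only on $s$. By the Cauchy--Schwarz inequality and \eqref{FR1}, the right side of \eqref{FR2} is at most $C(\sqrt\tau+e^{-\lambda})$. For $R>1$, let $\omega_R=\sup_{(1,R]}\omega$, which is less than $1$. Using \eqref{FR1} with $\gamma=2\alpha$ to bound the integral over $(R,\infty)$, we find
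$$
\int_1^\infty|f|^2\le R^{-2\alpha}+Ce^{\lambda\omega_R}\bigl(\sqrt\tau+e^{-\lambda}\bigr).
$$
Choose $R$, then $\lambda$, and then $\tau_0\in(0,1)$, so that the right side is at most $\frac12$ for $\tau\le\tau_0$. If instead $\tau>\tau_0$, then \eqref{FR1} gives $\int_1^\infty|f|^2\le1\le\tau/\tau_0$. Thus \eqref{ext} holds for all $M\ge1/\tau_0$.
\end{proof}

\subsection{Distinct orders}\label{s:distinct}

When $\alpha\ne\beta$, a dilation of the interval changes the ratio of the two derivatives. Theorem~\ref{ATthm} holds on every interval, and we now ask the same of (S). The candidate criterion is
\begin{itemize}
\item[(K)] $L-kuv$ is convex for some real $k$ with $k(1-\alpha-\beta)\ge0$.
\end{itemize}
By \eqref{uv} and Lemma~\ref{Sconvex}, (K) implies (S) for every Lagrangian and all data. Our concern is the converse.

\begin{theorem}\label{distinct}
Let $\alpha\ne\beta$. Let $L=L(u,v)$ be of class $C^2$, with $\|D^2L(u,v)\|=o(|u|+|v|)$ at infinity. Suppose that $L$ has property {\rm(S)} for all intervals and all boundary values. Then $L-kuv$ is convex for some real $k$. If moreover $(2\alpha-1)(2\beta-1)\ge0$ or $\alpha+\beta=1$, then $L$ satisfies {\rm(K)}.
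\end{theorem}

Call $\lambda\in\R$ \emph{attainable} if the ratio
$$\|u_\eta-\lambda v_\eta\|_{L^2(a,b)}\big/\|v_\eta\|_{L^2(a,b)}$$
has infimum zero over all intervals and all nonzero $C^1$ variations. A dilation by $\ell$ multiplies $u_\eta$ by $\ell^{-\alpha}$ and $v_\eta$ by $\ell^{-\beta}$. Hence $0$ is attainable, and so is every positive multiple of an attainable number. The next lemma produces a nonzero one by Wiener--Hopf factorization.

\begin{lemma}\label{WH}
If $\alpha\ne\beta$ and $(2\alpha-1)(2\beta-1)\ge0$, then $\sigma=\operatorname{sign}(1-\alpha-\beta)$ is attainable.
\end{lemma}

\begin{proof}
Here $\sigma=\pm1$. So it makes no difference whether $\|u_\eta-\sigma v_\eta\|$ is compared with $\|v_\eta\|$ or with $\|u_\eta\|$, and the claim is invariant under reflection. We may thus assume $\alpha<\beta\le\frac12$ if $\sigma=1$, and $\frac12\le\beta<\alpha$ if $\sigma=-1$. With $s=i\xi$, the transform of $u_\eta-\sigma v_\eta$ is $m(s)\hat\eta$, where $m(s)=s^\alpha-\sigma(-s)^\beta$. Define
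$$
\begin{array}{llll}
\sigma=1:& A=s^{-\alpha}(1+s)^{\alpha-1},& B=(1-s)^{\beta-1},& Z=1/(1+s);\\[3pt]
\sigma=-1:& A=s^{-1}(1+s)^{-\alpha},& B=-(-s)^{\beta-1}(1-s)^{-\beta},& Z=s/(1+s).
\end{array}
$$

For $\xi>0$, the two terms of $m$ lie on fixed rays that make an angle less than $\pi$, so $m\ne0$. As $\xi$ goes from $0$ to $\infty$, the arguments of $m$ and of $B/A$ both go from $\pi\alpha/2$ to $\pi-\pi\beta/2$ if $\sigma=1$, and from $-\pi\beta/2$ to $\pi\alpha/2$ if $\sigma=-1$. The quotient $mA/B$ tends to $1$ at both ends, at a power rate. Thus $mA/B=e^g$, where $g$ is H\"older continuous on the compactified imaginary axis and $g(\bar s)=\overline{g(s)}$. By the Plemelj--Privalov theorem, $g=g_++g_-$, with $g_+$ bounded and holomorphic in the right half-plane and $g_-$ in the left one. We may take both with the same symmetry as $g$.

For $0<\eps<1$, put
$$Y=e^{-g_+}A\,Z(s)^\eps,\qquad N=e^{g_-}B\,Z(-s)^\eps .$$
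The restrictions on $\alpha$ and $\beta$ give three facts, with norms taken on the imaginary axis:
\begin{itemize}
\item $(|s|^\alpha+|s|^\beta)Y\in L^2$;
\item $\|s^\alpha Y\|_2$ is bounded below, uniformly in $\eps$;
\item $N$ lies in $H^2$ of the left half-plane, and $\|N\|_2\le C\eps^{-1/2}$.
\end{itemize}
On the axis, $mY=e^{g_-}B\,Z(s)^\eps$ and $Z(-s)=\overline{Z(s)}$, so $|mY-N|\le\pi\eps|N|$. By the Paley--Wiener theorem, $N$ is the transform of a function supported in $(-\infty,0]$. Hence the inverse transform of $mY$ has norm $O(\sqrt\eps)$ in $L^2(0,\infty)$.

As $\delta\to0^+$, the function $Ys/(s+\delta)$ tends to $Y$ in the norm $\|(|s|^\alpha+|s|^\beta)\,\cdot\,\|_2$. It is the transform of a real function that is supported in $[0,\infty)$ and lies in the Sobolev space of order $\max\{\alpha,\beta\}$ on $\R$. Translating, mollifying and truncating that function, we obtain $\eta\in C_c^\infty(0,\infty)$ with
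$$\|u_\eta-\sigma v_\eta\|_{L^2(0,\infty)}\le C\sqrt\eps,\qquad\|u_\eta\|_{L^2(0,\infty)}\ge c>0,$$
where $c$ and $C$ do not depend on $\eps$. It remains to take the interval $[0,b]$ with $b$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{distinct}]
By reflection, assume $\alpha>\beta$.

\emph{Step 1: oscillations.} Let $r\in C_c^1(a,b)$, and let $\chi$ be smooth and $1$-periodic with mean zero. The $C^1$ functions ${}_aI_x^\alpha\bigl(r\chi(n\,\cdot)\bigr)$ are bounded in $C^{0,\alpha}$ and tend to zero pointwise. Hence they tend to zero in $C^{0,\gamma}$ for $\beta<\gamma<\alpha$. Subtracting affine functions that tend to zero, we obtain variations $\eta_n$ with $u_{\eta_n}-r\chi(n\,\cdot)\to0$ uniformly on $[a,b]$. Also $v_{\eta_n}\to0$ uniformly, because integration by parts gives
$$
\Gamma(1-\beta)\,v_\eta(x)=\frac{\eta(x)-\eta(b)}{(b-x)^\beta}+\beta\int_x^b\frac{\eta(x)-\eta(t)}{(t-x)^{1+\beta}}\,dt .
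$$
So, for continuous $\Theta$ and $y\in C^1[a,b]$,
\begin{equation}\label{osc}
\int_a^b\Theta(x,u_{y+\eta_n},v_{y+\eta_n})\,dx\longrightarrow
\int_a^b\!\!\int_0^1\Theta\bigl(x,u_y+r\chi(t),v_y\bigr)\,dt\,dx .
\end{equation}

\emph{Step 2: arbitrary base points.} Fix a $C^1$ variation $\eta$ and let
$$\Theta(x,u,v)=D^2L(u,v)\bigl[(u_\eta(x),v_\eta(x))\bigr].$$
By Lemma~\ref{Sconvex}, the left side of \eqref{osc} is nonnegative. Take $y={}_xI_b^\beta V$ with $V\in C_c^1(a,b)$, so that $v_y=V$. Choose $\chi$ equal to $-1$ outside an interval of length $\eps$ in each period, with $|\chi|\le2/\eps$. That interval contributes $\eps\cdot o(1/\eps)$ to the right side of \eqref{osc}. Letting $\eps\to0$, we get
$$\int_a^b\Theta(x,u_y-r,V)\,dx\ge0 .$$
By bounded convergence, first $u_y-r$ and then $V$ may be replaced by arbitrary bounded measurable functions. Thus, if $q=\min_jD^2L(w_j)[\,\cdot\,]$ for finitely many $w_j\in\R^2$, then $\int_a^bq(u_\eta,v_\eta)\,dx\ge0$.

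This holds for every $C^1$ variation, so \eqref{osc} with $\Theta=q$ and $y=\eta$ gives
\begin{equation}\label{qosc}
\int_a^b\!\!\int_0^1q\bigl(u_\eta+r\chi(t),v_\eta\bigr)\,dt\,dx\ge0 .
\end{equation}
Since $|q(\nu)-q(\nu')|\le C|\nu-\nu'|(|\nu|+|\nu'|)$, inequality \eqref{qosc} extends to all $r\in L^2(a,b)$ and all $\chi\in L^2(0,1)$ of mean zero.

\emph{Step 3: separation.} Define the convex function
$$
\phi(\lambda)=\inf\Bigl\{\sum_jt_jD^2L(w_j)[(\lambda_j,1)]\ :\ t_j>0,\ \sum t_j=1,\ \sum t_j\lambda_j=\lambda\Bigr\},
$$
the infimum being over finite families $(t_j,\lambda_j,w_j)$. Let $\lambda$ be attainable and fix such a family. In \eqref{qosc}, take $r=v_\eta$, and take $\chi=\lambda_j-\lambda$ on consecutive intervals of length $t_j$. Use variations with $\|v_\eta\|_2=1$ and $\|u_\eta-\lambda v_\eta\|_2\to0$. In the limit, $\sum t_jq(\lambda_j,1)\ge0$. Hence $\phi(\lambda)\ge0$. In particular $\phi(0)\ge0$, so $\phi$ is finite everywhere.

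Let $\mathcal C=\sigma[0,\infty)$ in the situation of Lemma~\ref{WH}, and $\mathcal C=\{0\}$ otherwise. Separate the strict epigraph of $\phi$ from $\mathcal C\times\{0\}$. This gives an affine function $2k\lambda+k_0\le\phi(\lambda)$ that is nonnegative on $\mathcal C$. So $k_0\ge0$, and $D^2L(w)[(\lambda,1)]\ge2k\lambda$ for all $w$ and $\lambda$. That is, $L-kuv$ is convex. When $\mathcal C$ is a half-line we also have $\sigma k\ge0$, which is the sign in (K). When $\alpha+\beta=1$, no sign is required.
\end{proof}

We finish by showing that the list of orders in Theorem~\ref{distinct} is complete. Up to reflection, the remaining pairs satisfy $\beta<\frac12<\alpha$ and $\alpha+\beta\ne1$.

\begin{theorem}\label{mixed}
Let $\beta<\frac12<\alpha$. The forms
$$L_+=u^2+2uv+\sin^2(\pi\beta)\,v^2,\qquad L_-=\sin^2(\pi\alpha)\,u^2-2uv+v^2$$
have property {\rm(S)} for all data. The first violates {\rm(K)} if $\alpha+\beta>1$, and the second violates it if $\alpha+\beta<1$.
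\end{theorem}

\begin{proof}
Let $\eta$ be a variation, and write $u=u_\eta$ and $v=v_\eta$. Exchange the orders, putting $\tilde u={}_a^CD_x^\beta\eta$ and $\tilde v={}_x^CD_b^\alpha\eta$, both extended to $\R$ as before. By the proof of Lemma~\ref{basic}, their transforms are $(i\xi)^\beta\hat\eta$ and $(-i\xi)^\alpha\hat\eta$. With norms in $L^2(\R)$, we therefore have $\|\tilde u\|=\|v\|$, $\|\tilde v\|=\|u\|$, and
$$\int_a^bv\tilde u=\cos(\pi\beta)\|v\|^2,\qquad\int_a^bu\tilde v=\cos(\pi\alpha)\|u\|^2 .$$

On $[a,b]$, $\tilde u={}_aI_x^{\alpha-\beta}u$ and $v={}_xI_b^{\alpha-\beta}\tilde v$. The kernel $|x-t|^{\alpha-\beta-1}$ is positive definite, so $\int_a^bu\tilde u\ge0$ and $\int_a^bv\tilde v\ge0$. It follows that
$$\int_a^b(u+v)\tilde u\ge\cos(\pi\beta)\|v\|^2,\qquad\int_a^b(v-u)\tilde v\ge|\cos\pi\alpha|\,\|u\|^2 .$$
By the Cauchy--Schwarz inequality,
$$\int_a^b(u+v)^2\ge\cos^2(\pi\beta)\int_a^bv^2,\qquad\int_a^b(u-v)^2\ge\cos^2(\pi\alpha)\int_a^bu^2 .$$
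So the integrals of $L_+$ and $L_-$ are nonnegative on variations, and (S) follows from Lemma~\ref{Sconvex}.

Finally, convexity of $L_+-kuv$ requires $|2-k|\le2\sin\pi\beta<2$, hence $k>0$. In the same way, convexity of $L_--kuv$ requires $k<0$.
\end{proof}

\end{document}
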